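\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}

\begin{document}
\begin{frontmatter}
\title{Coherence of Partial-Component Sampling beyond three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multidimensional NMR experiment can be shortened by omitting whole indirect sampling times (nonuniform sampling, NUS) or individual components of the hypercomplex data (partial-component sampling, PCS). Monajemi, Donoho, Hoch and Schuyler defined a coherence covering both methods, and found that it hardly distinguishes them in three-dimensional simulations. We show that this near tie is special to three dimensions. With $d-1$ indirect dimensions of length $T\to\infty$, the coherence of a random schedule is asymptotic to $\sqrt{\kappa\log T}$ times the Welch bound, where $\kappa=d-1$ for NUS but $\kappa=9/4$ for PCS in every dimension $d\ge3$. We also find $\kappa$ exactly for random phase detection. Balancing the schedule as in a Latin square does not help NUS, but makes $\kappa$ exponentially small in $d$ for PCS. When $d$ grows as well, balanced PCS reaches exactly twice the Welch bound.
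\end{abstract}
\end{frontmatter}

\section{Introduction}

A complete $d$-dimensional NMR experiment makes $2^{d-1}$ complex reads at each point of a grid of indirect times, and assembles them into a hypercomplex free induction decay. Nonuniform sampling (NUS) saves time by visiting only some grid points. Random phase detection (RPD) \cite{RPD} and partial-component sampling (PCS) \cite{S13} save time by making only some of the reads at each point. Either economy produces artifacts, and one would like to know which produces the smaller ones for a given number of reads.

The evidence so far is numerical, and it is divided. Schuyler et al.\ \cite{S15} reported an advantage for PCS. Monajemi, Donoho, Hoch and Schuyler \cite{MDHS} then introduced the {\it hypercomplex coherence} $\mu_\mH$ and proved that it controls sparse recovery. Their simulations, all with $d=3$, showed statistically detectable but very small differences between the methods. They concluded that $\mu_\mH$ is nearly indifferent to how the reads are spent.

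Existing theory does not decide the matter. For NUS the coherence is essentially the maximum of a periodogram \cite{ACH}, and is treated in the study of random harmonic frames \cite{BCM}. Limit laws are known for matrices with independent entries \cite{CJ}, and upper bounds are known for the block coherence of independent random subspaces \cite{CTX}. Under PCS, however, the Gram blocks share their entries, and their distribution changes from one pair of frequencies to another.

This paper asks whether the near tie observed in \cite{MDHS} survives in other dimensions. It does not. We determine the leading asymptotics of $\mu_\mH$, with exact constants, for all three methods compared there and for every $d$. NUS is better than PCS for $d=2$ and slightly better for $d=3$. From $d=4$ on PCS is better, and the ratio of the two coherences tends to $3/(2\sqrt{d-1})$. The proof traces the largest PCS artifacts to a thin set of frequency pairs. We remove those artifacts by balancing the schedule, and obtain a gain that is exponential in $d$.

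\section{Schedules for Undersampling in NMR}

Put $r=d-1$, $q=2^r$ and $N=T^r$. Following \cite{MDHS}, a tuple $t\in\mZ_T^r$ of indirect times is an {\it indel}. The $q$ complex reads at an indel are labelled by $g\in\{0,1\}^r$. A {\it schedule} is an array $\epsilon_{t,g}\in\{0,1\}$ recording which reads are made. Each read covers the whole direct dimension in quadrature. This is scheme S4 with approach A2 of \cite{MDHS}, the setting in which the methods were compared there.

Let $0<\delta<1$ be the undersampling ratio. In the following three {\it plain} methods, different indels are independent.
\begin{itemize}
\item[+] {\bf NUS}: all $q$ reads are made with probability $\delta$, and otherwise none.
\item[+] {\bf PCS}: each read is made independently with probability $\delta$.
\item[+] {\bf Fixed-cardinality PCS (FCPCS)}: a uniformly random set of $\delta q$ reads is made, where $\delta q$ is an integer. RPD is the case $\delta=1/q$.
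\end{itemize}

Each method also has a {\it Latin} version of order $m\ge2$. Suppose that $L=T/m$ is an even integer and that $\delta m$ is an integer. Divide the indels into $L^r$ {\it cells} according to the residues of $t_1,\dots,t_r$ modulo $L$. A cell is a product of $r$ sides with $m$ points each. Independently for each cell, draw a $0$--$1$ table $B$, with rows indexed by $\mZ_m$, columns indexed by $g$, and all column sums equal to $\delta m$:
\begin{itemize}
\item[+] For NUS, $\delta m$ rows consist of ones and the others of zeros.
\item[+] For PCS, the columns are independent and uniform among those with sum $\delta m$.
\item[+] For FCPCS, row $y\in\{0,\dots,m-1\}$ has ones in positions $y\delta q,\dots,(y+1)\delta q-1$ modulo $q$, and the columns are then permuted uniformly at random.
\end{itemize}
Then draw independent uniform bijections $\pi_j$ from the sides of the cell to $\mZ_m$, and set
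\[
\epsilon_{t,g}=B_{\pi_1(t_1)+\dots+\pi_r(t_r),\,g}.
\]
Each indel has the same distribution as in the plain method. But now every component is read exactly $\delta m$ times along every axis-parallel line of every cell. Balancing of this kind is a standard way to remove low-order effects from Monte Carlo estimates \cite{Stein,Owen}. For the plain methods we put $m=1$ and regard each indel as a cell.

\section{The hypercomplex measure of incoherence}

Let $R(\theta)$ be the rotation of $\mR^2$ through $\theta$. For $k,\ell\in\mZ_T^r$ put
\[
R_k(t)=\bigotimes_{j=1}^rR(2\pi k_jt_j/T),\qquad
G^{k,\ell}=\frac1{\delta N}\sum_tR_k(t)^\top P_tR_\ell(t),
\]
where $P_t=\mathrm{diag}(\epsilon_{t,g})_g$. The direct dimension is sampled completely. So the Gram blocks of \cite{MDHS} vanish between different direct frequencies, and otherwise equal a common multiple of $I_2\otimes G^{k,\ell}$. After each block of columns is rescaled so that its own Gram matrix has least singular value one, the point spread function and the coherence of \cite{MDHS} are
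\begin{equation}\label{eq:mu}
hPSF(k,\ell)=\frac{\|G^{k,\ell}\|}{\sqrt{\sigma_{\min}(G^{k,k})\,\sigma_{\min}(G^{\ell,\ell})}},
\qquad \mu_\mH=\max_{k\ne\ell}hPSF(k,\ell).
\end{equation}
Here $\|\cdot\|$ is the operator norm. By the recovery theorem of \cite{MDHS}, minimizing the hypercomplex one-norm recovers every spectrum with fewer than $(1+\mu_\mH^{-1})/2$ nonzero entries.

The natural unit for $\mu_\mH$ is
\[
w=\sqrt{\frac{1-\delta}{\delta N}}.
\]
Indeed, the block Welch bound \cite{LS}, \cite[Theorem 1]{CTX} states that any $N$ matrices $A_k$ of size $n\times q$ with orthonormal columns obey $\max_{k\ne\ell}\|A_k^\top A_\ell\|^2\ge(Nq-n)/(n(N-1))$. Orthonormalizing the blocks cannot increase (\ref{eq:mu}). Hence every schedule with $n=\delta qN$ reads has $\mu_\mH\ge w$.

\section{Gram Blocks in Complex Coordinates}

\subsection{Diagonalizing the rotations}

For $\sigma\in\{\pm1\}^r$ let $\be_\sigma=\bigotimes_j2^{-1/2}(1,-i\sigma_j)^\top$. These vectors form an orthonormal basis of $\mathbb C^q$, and from now on entries of vectors and matrices refer to this basis. We call $u$ {\it real} if it lies in the original $\mR^q$, which means that $u_{-\sigma}=\overline{u_\sigma}$. Products such as $\sigma\tau$ and $\sigma k$ are taken coordinatewise. We write $\rho^g=\prod_j\rho_j^{g_j}$ and $\1=(1,\dots,1)$.

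One checks, one tensor factor at a time, that
\[
R_k(t)\be_\sigma=e^{2\pi i\,t\cdot(\sigma k)/T}\be_\sigma,\qquad
\be_\sigma^*P_t\be_\tau=q^{-1}\sum_g\epsilon_{t,g}(\sigma\tau)^g.
\]
Consequently
\begin{equation}\label{eq:block}
G^{k,\ell}=1_{k=\ell}\,I+wE^{k,\ell},\qquad
E^{k,\ell}_{\sigma,\tau}=X_{\sigma\tau}(\tau\ell-\sigma k),
\end{equation}
where
\[
X_\rho(\xi)=\frac1{q\sqrt{\delta(1-\delta)N}}\sum_{t,g}(\epsilon_{t,g}-\delta)\,\rho^g\,e^{2\pi i\,t\cdot\xi/T}.
\]
Note that $X_\rho(-\xi)=\overline{X_\rho(\xi)}$.

\begin{lem}[covariance]\label{lem:cov}
The $X_\rho(\xi)$ are centered, and $\mE X_\rho(\xi)\overline{X_{\rho'}(\xi')}=0$ unless $(\rho,\xi)=(\rho',\xi')$. For the plain methods $\mE|X_\rho(\xi)|^2=\nu_\rho$, where
\[
\nu_\rho=1_{\rho=\1}\ \ \text{(NUS)},\qquad
\nu_\rho=\frac1q\ \ \text{(PCS)},\qquad
\nu_\rho=\frac{1_{\rho\ne\1}}{q-1}\ \ \text{(FCPCS)}.
\]
For the Latin methods $X_\rho(\xi)=0$ if $m$ divides some $\xi_j$. Otherwise $\mE|X_\rho(\xi)|^2=\lambda^r\nu_\rho$, where $\lambda=m/(m-1)$.
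\end{lem}

\begin{proof}
Write the covariance matrix of the reads at one indel as $\delta(1-\delta)C$. In the three cases $C_{g,g'}$ equals $1$, $1_{g=g'}$ and $(q1_{g=g'}-1)/(q-1)$. The vectors $(\rho^g)_g$ are orthogonal eigenvectors of $C$ with eigenvalues $q\nu_\rho$. This proves the plain case.

In the Latin case, condition on $B$ and expand each centered column $B_{\cdot,g}-\delta$ in the nontrivial characters of $\mZ_m$. For two such characters and a uniform bijection $\pi$, the expectation of $\chi(\pi(x))\overline{\chi'(\pi(x'))}$ is $1_{\chi=\chi'}$ if $x=x'$, and $-1_{\chi=\chi'}/(m-1)$ otherwise. Multiply over the $r$ sides, apply Parseval's identity, and average over $B$. Since different cells are independent, this gives
\[
\mathrm{Cov}(\epsilon_{t,g},\epsilon_{t',g'})=\delta(1-\delta)\,C_{g,g'}\prod_j\psi(t_j-t_j'),\qquad
\psi(x)=\lambda1_{x=0}-\frac{1_{L\mid x}}{m-1}.
\]
Finally, $\sum_x\psi(x)e^{2\pi ix\xi/T}=\lambda1_{m\nmid\xi}$.
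\end{proof}

Throughout we write $\nu=\max_\rho\nu_\rho$.

\subsection{Layers and pinned frequencies}

Given a pair $(k,\ell)$, put $a=\ell-k$ and $b=\ell+k$. Call one of the $2r$ frequencies $a_j,b_j$ {\it pinned} if it equals its own negative modulo $T$, and {\it free} otherwise. The {\it pattern} of the pair records which of them are pinned. Let $s$, $h$ and $z$ count the dimensions $j$ in which none, one and both of $a_j,b_j$ are pinned. For fixed $r$, a given pattern is shared by $O(T^{h+2s})$ pairs.

The entries $(\sigma,\tau)$ with $\sigma\tau=\rho$ form {\it layer} $\rho$ of a matrix. By (\ref{eq:block}), the entries of $E^{k,\ell}$ in this layer are $X_\rho(\tau c(\rho))$, where
\[
c(\rho)_j=a_j\ \text{ if }\rho_j=1,\qquad c(\rho)_j=b_j\ \text{ if }\rho_j=-1.
\]
Let $F(\rho)$ be the set of $j$ for which $c(\rho)_j$ is free. Divide the layer into {\it classes} according to the restriction of $\tau$ to $F(\rho)$. Entries in the same class are equal, and entries in different classes are uncorrelated. Writing $1_K$ for the indicator matrix of a class $K$, define
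\begin{equation}\label{eq:Q}
Q_\rho(u,v)=\sum_{K\subset\text{layer }\rho}|u^*1_Kv|^2
=\sum_{\tau_{F(\rho)}}\Big|\sum_{\tau_{F(\rho)^c}}\overline{u_{\rho\tau}}\,v_\tau\Big|^2.
\end{equation}
For a plain method and real $u,v$, layer $\rho$ contributes to $u^*E^{k,\ell}v$ a real random variable of variance $\nu_\rho Q_\rho(u,v)$.

Pinning a frequency merges classes, which can raise the variance. It also leaves fewer pairs over which to maximize. The constants below come from the best compromise between these two effects.

\section{Sampling in the Gaussian Limit}

In the {\it Gaussian model} we replace $(\epsilon_{t,g}-\delta)$ by a centered Gaussian array with the same covariance. By Lemma \ref{lem:cov}, the $X_\rho(\xi)$ are then independent apart from the relation $X_\rho(-\xi)=\overline{X_\rho(\xi)}$, and they are circular complex Gaussians when $2\xi\ne0$. The replacement is justified by Lindeberg's method applied to a smoothed maximum, as in \cite{Chat,CCK}.

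\begin{lem}[Gaussian replacement]\label{lem:gauss}
Consider a sequence of problems, and scales $\gamma>0$ such that
\begin{equation}\label{eq:cond}
\Delta=\frac{q^3m^{2r}(q+\log N)^2}{\gamma^3\sqrt{\delta(1-\delta)N}}\to0.
\end{equation}
Let $M$ be the maximum of $\|E^{k,\ell}\|/\gamma$ over a prescribed set of pairs, and fix $0\le x\le y<\infty$. If the distance from $M$ to $[x,y]$ tends to zero in probability in the Gaussian model, then it does so for the schedule itself.
\end{lem}

\begin{proof}
Fix $0<\eta<1/2$ and an $\eta$-net of the unit sphere of $\mR^q$ with at most $(3/\eta)^q$ points. Let $W\in\mR^n$ list the numbers $u^*E^{k,\ell}v/\gamma$, for prescribed pairs and for $u,v$ in the net. Then
\[
(1-2\eta)M\le\max_jW_j\le M,\qquad \log n\le C_\eta(q+\log N).
\]
The vector $W$ is a sum of independent centered vectors, one for each of the $N/m^r$ cells. Each $\epsilon_{t,g}-\delta$ enters each coordinate with a coefficient of modulus at most $1/(\gamma\sqrt{\delta(1-\delta)N})$, and has third absolute moment at most $\delta(1-\delta)$. The same is true in the Gaussian model. By Minkowski's inequality, in either model the third moments of the sup norms of the cell vectors add up to at most
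\[
D=\frac{q^3m^{2r}}{\gamma^3\sqrt{\delta(1-\delta)N}}.
\]

For $\beta\ge1$ let $H(W)=\beta^{-1}\log\sum_je^{\beta W_j}$, which is within $\beta^{-1}\log n$ of $\max_jW_j$. Its first three derivatives in a direction of sup norm one are bounded by $1$, $\beta$ and $2\beta^2$. If the first three derivatives of $\varphi$ are bounded by one, the third directional derivative of $\varphi\circ H$ is therefore at most $6\beta^2$ in modulus. Replace the cell vectors by their Gaussian versions one at a time. The Taylor terms of order at most two have equal expectations, so $\mE\varphi(\max_jW_j)$ changes in total by at most
\[
2\beta^{-1}\log n+2\beta^2D.
\]
With $\beta=\Delta^{-1/3}(q+\log N)$ this is $O_\eta(\Delta^{1/3})$. Choose $\varphi$ bounded and nonnegative, zero on $[(1-2\eta)x,y]$, and equal to a positive constant at distance at least $\eta$ from that interval. Since $\eta$ is arbitrary, the lemma follows.
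\end{proof}

Lower bounds will use a special case of the nonhierarchical random energy model of Bolthausen and Kistler \cite{BK}. We include their second moment argument in the form needed here.

\begin{lem}[overlapping maxima]\label{lem:rem}
Fix $p\ge1$ and weights $\alpha_J\ge0$, for nonempty $J\subset\{1,\dots,p\}$, with sum $V>0$. Suppose that
\begin{equation}\label{eq:sub}
\sum_{J\subset A}\alpha_J\le V|A|/p\qquad\text{for every }A\subset\{1,\dots,p\}.
\end{equation}
Let $|\Lambda|=n\to\infty$, and let $Y^J_y$, $y\in\Lambda^J$, be mutually independent $N(0,\alpha_J)$ variables. Then
\[
\max_{x\in\Lambda^p}\sum_JY^J_{x_J}\ge(1-o_P(1))\sqrt{2pV\log n}.
\]
\end{lem}

\begin{proof}
Discard the sets of weight zero and fix $0<\theta<1$. Let $Z$ count the $x$ such that $Y^J_{x_J}\ge\theta\alpha_J\sqrt{2p\log n/V}$ for all $J$. The condition indexed by $J$ has probability $n^{-\theta^2p\alpha_J/V+o(1)}$. Sorting pairs $x,x'$ by the set $A$ on which they agree gives
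\[
\frac{\mE Z^2}{(\mE Z)^2}\le1+\sum_{A\ne\emptyset}n^{-|A|+\theta^2(p/V)\sum_{J\subset A}\alpha_J+o(1)}=1+o(1).
\]
So $Z>0$ with probability tending to one. Let $\theta\uparrow1$.
\end{proof}

\section{Coherence in Every Dimension}

We can now answer the question posed in the Introduction.

\begin{thm}\label{thm:plain}
Fix $d\ge2$ and let $T\to\infty$, with $\delta(1-\delta)N/\log T\to\infty$. For each plain method,
\begin{equation}\label{eq:law}
\frac{\mu_\mH}{w\sqrt{\log T}}\to\sqrt\kappa\quad\text{in probability},
\end{equation}
where $\kappa$ is given by
\[
\begin{array}{l|ccc}
&\text{NUS}&\text{PCS}&\text{FCPCS and RPD}\\ \hline
d=2&1&2&1\\[3pt]
d\ge3&d-1&\dfrac94&\dfrac94+\dfrac5{4(2^{d-1}-1)}
\end{array}
\]
\end{thm}

\begin{proof}
Condition (\ref{eq:cond}) holds with $\gamma=\sqrt{\log T}$, and $w\sqrt{\log T}\to0$. We work in the Gaussian model and estimate $\max\|E^{k,\ell}\|/\sqrt{\log T}$. We bound it from above over all pairs, and from below over pairs with $k\ne\ell$. Lemma \ref{lem:gauss} transfers both bounds. The upper bound then shows that the denominators in (\ref{eq:mu}) tend to one uniformly, and (\ref{eq:law}) follows.

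For NUS, and for FCPCS with $r=1$, only one layer is nonzero. The norm of a block is then the largest modulus of its entries. Apart from boundedly many variables, we are maximizing the moduli of about $N/2$ independent standard complex Gaussians, so $\kappa=r$. We turn to the other cases.

\medskip\noindent{\it Upper bounds.}
Layers with $F(\rho)=\emptyset$ involve only the variables $X_\rho(\xi)$ with $2\xi=0$. There are at most $q^2$ of these, so such layers contribute $O_P(1)$ uniformly and may be erased. Fix a pattern, and put
\[
p=h+2s,\qquad V=\max_{u,v}\sum_{\rho:\,F(\rho)\ne\emptyset}\nu_\rho Q_\rho(u,v),
\]
where $u,v$ are real unit vectors. Apply the Gaussian tail bound to the $O(T^p)$ pairs with this pattern and to $u,v$ in a fixed, arbitrarily fine net. Over these pairs,
\begin{equation}\label{eq:union}
\max\|E^{k,\ell}\|\le\big(\sqrt{2pV}+o_P(1)\big)\sqrt{\log T}.
\end{equation}
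There are finitely many patterns, so it suffices to show that $2pV\le\kappa$ for each.

Lemmas \ref{lem:A} and \ref{lem:B} of the Appendix give $2pV\le q\nu\,U(h,s)$, where
\[
U(h,s)=2(h+2s)(3/4)^h2^{-s}\quad(s\ge1),\qquad
U(h,0)=2h\big((3/4)^h-2^{-h}\big).
\]
The values of $U$ are as follows.
\begin{itemize}
\item For $s=1$ and $h=0,1,2,3$ they are $2,\frac94,\frac94,\frac{135}{64}$, and they decrease thereafter.
\item For $s\ge2$ we have $U(h,s)\le U(h,2)\le U(0,2)=2$.
\item For $s=0$ and $h=0,\dots,5$ they are $0,\frac12,\frac54,\frac{57}{32},\frac{65}{32},\frac{1055}{512}$. For $h\ge6$ they are at most $12(3/4)^6<2.14$.
\end{itemize}
For PCS we have $q\nu=1$, which gives the bound $2$ when $r=1$ and $9/4$ when $r\ge2$.

For FCPCS with $r\ge2$ we have $q\nu=q/(q-1)$, and the asserted constant is
\[
\kappa=q\nu\Big(\frac94-\frac1q\Big).
\]
Leaving aside $(h,s)=(1,1)$ and $(2,1)$, the list gives $U\le2$ when $r\le3$, and $U<2.14<\frac94-\frac1{16}$ when $r\ge4$. In both cases $U\le\frac94-\frac1q$. For the two remaining types we use $\nu_\1=0$. Lemma \ref{lem:C} bounds $2pV/(q\nu)$ by $\frac94-\frac3{2q}$ for $(1,1)$, and by $\frac94-\frac1q$ for $(2,1)$.

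\medskip\noindent{\it Lower bounds from two opposite layers.}
Let $\Lambda$ be the set of odd integers in $(0,T/2)$. Any $a,b\in\Lambda^r$ arise from the pair $k=(b-a)/2$, $\ell=(b+a)/2$, and $k\ne\ell$. Choose $\rho$ with $\nu_\rho=\nu_{-\rho}=\nu$. For $u=(\be_\1+\be_{-\1})/\sqrt2$ and $v=(\be_\rho+\be_{-\rho})/\sqrt2$,
\begin{equation}\label{eq:opposite}
u^*E^{k,\ell}v=\mathrm{Re}\,X_\rho\big(\rho c(\rho)\big)+\mathrm{Re}\,X_{-\rho}\big(\rho c(-\rho)\big).
\end{equation}
The vectors $c(\rho),c(-\rho)\in\Lambda^r$ can be chosen separately. Each term can thus be maximized over $|\Lambda|^r$ independent $N(0,\nu/2)$ variables, and reaches $(1+o_P(1))\sqrt{\nu r\log T}$. This gives the lower bound $4r\nu$ for $\kappa$. It equals $2$ for PCS with $r=1$, and $8/3$ for FCPCS with $r=2$, as required.

\medskip\noindent{\it Lower bounds from pinned pairs.}
Now let $\Lambda$ be the set of even integers in $(0,T/2)$. We let certain of the $a_j,b_j$ range over $\Lambda$, always including $a_1$, and set the others to zero. Each choice again comes from a pair $k\ne\ell$. Take $u=v=q^{-1/2}\sum_\sigma\be_\sigma$, so that $Q_\rho(u,v)=2^{-|F(\rho)|}$. The contribution of layer $\rho$ to $u^*E^{k,\ell}v$ depends only on the set $J$ of free frequencies occurring in $c(\rho)$. Contributions from different layers, or from different values of these frequencies, are independent. Collecting layers with the same $J$ puts us in the setting of Lemma \ref{lem:rem}.

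For PCS with $r\ge2$, let $a_1,a_2,b_2$ be free. Four sets $J$ occur, each for $q/4$ layers, with weights
\[
\{a_2\},\{b_2\}:\ \tfrac18;\qquad \{a_1,a_2\},\{a_1,b_2\}:\ \tfrac1{16}.
\]
Here $p=3$ and $V=3/8$. Condition (\ref{eq:sub}) holds, and $2pV=9/4$.

For FCPCS with $r\ge3$, let $a_1,a_2,a_3,b_3$ be free. Eight sets occur, each for $q/8$ layers, and layer $\1$ vanishes. In units of $q\nu/64$ the weights are
\[
\{a_3\},\{b_3\}:\ 4;\qquad \{a_j,a_3\},\{a_j,b_3\}\ (j=1,2):\ 2;
\]
\[
\{a_1,a_2,b_3\}:\ 1;\qquad \{a_1,a_2,a_3\}:\ 1-8/q.
\]
The total is $18-8/q\ge17$, while a proper subset $A$ contains weight at most $4|A|$. So (\ref{eq:sub}) holds with $p=4$, and $2pV=q\nu(\frac94-\frac1q)$.
\end{proof}

The theorem also holds if NUS selects exactly $\delta N$ indels, or PCS selects exactly $\delta N$ indels for each component. Such a schedule can be coupled to the plain one so that they differ in $O_P(\sqrt{\delta(1-\delta)N})$ reads. This changes every $E^{k,\ell}$ by $O_P(1)$, uniformly in the pair.

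In high dimensions the constant $9/4$ comes entirely from pinned frequencies. Latin schedules suppress them.

\begin{thm}\label{thm:latin}
Consider the Latin methods of order $m$, and let $\lambda=m/(m-1)$.
\begin{itemize}
\item[(a)] Fix $d\ge3$, $m$ and $\delta$, and let $T\to\infty$ through multiples of $2m$. Then (\ref{eq:law}) holds with
\[
\kappa=\lambda^rr\ \ \text{(NUS)},\qquad
\kappa=\lambda^r\frac{4r}{2^r}\ \ \text{(PCS)},\qquad
\kappa=\lambda^r\frac{4r}{2^r-1}\ \ \text{(FCPCS)}.
\]
\item[(b)] Let $r\to\infty$, with $m/r\to\infty$, $T\ge m^5$ and $\log N=o(2^r)$. Then, in probability,
\[
\frac{\mu_\mH}w\to2\ \ \text{(PCS and FCPCS)},\qquad
\frac{\mu_\mH}{w\sqrt{\log N}}\to1\ \ \text{(NUS)}.
\]
\end{itemize}
\end{thm}

Part (b) applies, for example, with $\delta=1/2$, $m=2r^2$ and $T=m^5$. It applies to RPD with $m=q$ and $T=q^5$.

\begin{proof}
In (a), condition (\ref{eq:cond}) holds with $\gamma=\sqrt{\log T}$. In (b) it holds for any $\gamma\ge1$: since $\delta(1-\delta)\ge1/(2m)$, eventually $\Delta\le4\sqrt{2m}\,(32/\sqrt m)^r\to0$. In both parts $w\sqrt{\log N}\to0$. As before, it is enough to bound $\max\|E^{k,\ell}\|$ in the Gaussian model.

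For NUS this is the largest modulus among $N\lambda^{-r}/2$ independent complex Gaussians of variance $\lambda^r$. Both claims about NUS follow, since $\lambda^r\to1$ in (b).

Now take PCS or FCPCS. The pinned values $0$ and $T/2$ are multiples of $m$. By Lemma \ref{lem:cov}, each layer of $E^{k,\ell}$ therefore either vanishes or has $q$ uncorrelated entries of variance $\lambda^r\nu$. Let $\Gamma$ be a matrix with independent $N(0,1)$ entries in the standard basis of $\mR^q$. In the basis $(\be_\sigma)$ its entries are uncorrelated, have variance one, and obey $\Gamma_{-\sigma,-\tau}=\overline{\Gamma_{\sigma,\tau}}$. Hence $E^{k,\ell}$ is distributed as $\sqrt{\lambda^r\nu}\,\Gamma$ with some layers erased.

We use three standard facts \cite{DS,Geman}: $\mE\|\Gamma\|\le2\sqrt q$; $\|\Gamma\|/\sqrt q\to2$ in probability as $q\to\infty$; and a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Erasing layers is an orthogonal projection on real matrices, and its result is the conditional expectation of $\Gamma$ given the remaining layers. By Jensen's inequality and a union bound,
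\begin{equation}\label{eq:conc}
\mathbb P\Big\{\max_{k,\ell}\|E^{k,\ell}\|>\sqrt{\lambda^r\nu}\,(2\sqrt q+x)\Big\}\le N^2e^{-x^2/2}.
\end{equation}
Taking $x^2=(4+\eta)\log N$, with $\eta>0$ arbitrary, gives the upper bounds in both parts.

For the lower bound in (a), apply (\ref{eq:opposite}) after deleting the multiples of $m$ from the set $\Lambda$ of odd integers. A positive proportion of $\Lambda$ remains, and we obtain $4r\lambda^r\nu$.

For the lower bound in (b), take $k=0$ and $\ell=(1,\dots,1)$. Under PCS no layer is erased. Under FCPCS only the diagonal is erased, which changes $\|\Gamma\|$ by $O_P(\sqrt{\log q})$. Since $\lambda^r\nu q\to1$, the norm of this one block tends to $2$.
\end{proof}

\section{Examples}

\subsection{NUS against PCS}

Table \ref{tab:kappa} lists the constants. For $d=3$ the limiting coherences of NUS, PCS and FCPCS stand in the proportion
\[
1:\frac3{2\sqrt2}:\frac2{\sqrt3}\ \approx\ 1:1.06:1.15.
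\]
Thus the methods are close, but they are not asymptotically equivalent. This supports the rejection of the Method Equivalence Hypothesis in \cite{MDHS}. That paper also observed that PCS has lower coherence than FCPCS, and Theorem \ref{thm:plain} proves this in the limit for every $d\ge3$. For $d\ge4$ both beat NUS.

\begin{table}[ht]
\centering
\caption{The constant $\kappa$ in (\ref{eq:law}). The Latin rows omit the factor $\lambda^{d-1}$, which tends to one as $m$ grows.}
\label{tab:kappa}
\begin{tabular}{lccccc}
\hline
$d$&2&3&4&5&6\\ \hline
NUS&1&2&3&4&5\\
PCS&2&9/4&9/4&9/4&9/4\\
FCPCS, RPD&1&8/3&17/7&7/3&71/31\\
Latin PCS&&2&3/2&1&5/8\\
Latin FCPCS, RPD&&8/3&12/7&16/15&20/31\\ \hline
\end{tabular}
\end{table}

\subsection{Location of the largest artifacts}

Under NUS every row of $hPSF$ has the same maximum, so one test spike determines the coherence. This fails under PCS. In our lower bound the spike and its artifact are mirror images in one dimension, differ freely in a second, and sit at zero frequency in the rest. A spike at the origin misses such pairs.

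\begin{prop}\label{prop:row}
For plain PCS, under the hypotheses of Theorem \ref{thm:plain},
\[
\max_{\ell\ne0}hPSF(0,\ell)=(1+o_P(1))\,w\sqrt{\log T}.
\]
For $d\ge3$ this is asymptotically two thirds of $\mu_\mH$.
\end{prop}

\begin{proof}
Again we may use the Gaussian model. Here $a=b=\ell$, so $h=0$, and only $O(T^s)$ pairs have a given pattern. Lemma \ref{lem:A} gives $V\le2^{-s}$. So (\ref{eq:union}) holds with $p=s$, and $2s2^{-s}\le1$. Conversely, take $\ell=(\ell_1,0,\dots,0)$ with $0<\ell_1<T/2$, and $u=v=q^{-1/2}\sum_\sigma\be_\sigma$. The variables $u^*E^{0,\ell}v$ are independent $N(0,1/2)$, and their maximum gives the lower bound.
\end{proof}

\subsection{Finite grids}

For approach A2, the scaling model fitted in \cite{MDHS} is $\mu_\mH\approx\beta_1T^{-r/2}$. Theorem \ref{thm:plain} confirms the exponent and supplies a further factor $\sqrt{\log T}$. Table \ref{tab:data} compares the leading term, which has no fitted parameter, with the published means.

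\begin{table}[ht]
\centering
\caption{Values of $w\sqrt{\kappa\log T}$ for $d=3$ and $\delta=1/4$. Means reported in \cite[Table 1]{MDHS} are in parentheses.}
\label{tab:data}
\begin{tabular}{rccc}
\hline
$T$&NUS&PCS&FCPCS\\ \hline
40&0.118 (0.117)&0.125 (0.123)&0.136 (0.127)\\
60&0.083 (0.083)&0.088 (0.084)&0.095 (0.085)\\
80&0.064 (0.064)&0.068 (0.064)&0.074 (0.065)\\
100&0.053 (0.052)&0.056 (0.051)&0.061 (0.053)\\
200&0.028 (0.028)&0.030 (0.027)&0.033 (0.027)\\ \hline
\end{tabular}
\end{table}

The agreement for NUS is close. The reported values for the other two methods fall below the leading term, and at $T=200$ they fall below NUS, contrary to the limiting order. Our theorem gives no rate of convergence, and we have not repeated those computations. Proposition \ref{prop:row} shows that the comparison is sensitive to whether the maximum runs over all pairs, as in (\ref{eq:mu}), or over one row.

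\section{Discussion}

PCS spreads the sampling error over all $q^2$ entries of a Gram block, where NUS confines it to $q$ of them. For a typical pair this divides the variance of an entry by $q$. The price is the loss of translation invariance, so that about $N^2$ blocks compete for the maximum, and a further factor of two because the extremal quantity is a real Gaussian in place of the modulus of a complex one. The resulting ratio of squared coherences is $4/q$, which equals one precisely when $d=3$. Latin schedules attain this ratio. Plain schedules do not, because of their pinned pairs.

An advantage for PCS, as reported in \cite{S15}, is therefore compatible with the coherence of \cite{MDHS}. It appears from four dimensions on. The sparsity certified by the recovery theorem of \cite{MDHS} then exceeds that for NUS by an asymptotic factor $\frac23\sqrt{d-1}$. Between the Latin versions the factor is $2^{(d-3)/2}$.

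\section{Concluding remarks}

We have determined the leading term of the hypercomplex coherence for random NUS, PCS and RPD in every dimension. The exponential gain in Theorem \ref{thm:latin}(a) takes $T\to\infty$ first. Once $2^{d-1}$ is much larger than $\log N$, part (b) shows the gain saturating at $\frac12\sqrt{\log N}$, so on laboratory grids one should expect a modest improvement. Our comparison concerns random schedules: NUS on a difference set meets the Welch bound exactly, for the parameters at which such a set exists \cite{XZG}. It also concerns worst-case artifacts and the guarantees derived from them, and makes no claim about phase transitions for typical spectra.

\begin{thebibliography}{99}
\bibitem{RPD} M.~W. Maciejewski, M.~Fenwick, A.~D. Schuyler, A.~S. Stern, V.~Gorbatyuk, J.~C. Hoch, Random phase detection in multidimensional NMR, Proc. Natl. Acad. Sci. USA 108 (2011).
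\bibitem{S13} A.~D. Schuyler, M.~W. Maciejewski, A.~S. Stern, J.~C. Hoch, Formalism for hypercomplex multidimensional NMR employing partial-component subsampling, J. Magn. Reson. 227 (2013).
\bibitem{S15} A.~D. Schuyler, M.~W. Maciejewski, A.~S. Stern, J.~C. Hoch, Nonuniform sampling of hypercomplex multidimensional NMR experiments: dimensionality, quadrature phase and randomization, J. Magn. Reson. 254 (2015).
\bibitem{MDHS} H.~Monajemi, D.~L. Donoho, J.~C. Hoch, A.~D. Schuyler, Incoherence of partial-component sampling in multidimensional NMR, arXiv:1702.01830 (2017).
\bibitem{ACH} H.-Z. An, Z.-G. Chen, E.~J. Hannan, The maximum of the periodogram, J. Multivariate Anal. 13 (1983).
\bibitem{BCM} W.~U. Bajwa, R.~Calderbank, D.~G. Mixon, Two are better than one: fundamental parameters of frame coherence, Appl. Comput. Harmon. Anal. 33 (2012).
\bibitem{CJ} T.~Cai, T.~Jiang, Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices, Ann. Statist. 39 (2011).
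\bibitem{CTX} R.~Calderbank, A.~Thompson, Y.~Xie, On block coherence of frames, arXiv:1307.7544; Appl. Comput. Harmon. Anal. 38 (2015).
\bibitem{Stein} M.~Stein, Large sample properties of simulations using Latin hypercube sampling, Technometrics 29 (1987).
\bibitem{Owen} A.~B. Owen, Orthogonal arrays for computer experiments, integration and visualization, Statist. Sinica 2 (1992).
\bibitem{LS} P.~W.~H. Lemmens, J.~J. Seidel, Equi-isoclinic subspaces of Euclidean spaces, Indag. Math. 35 (1973).
\bibitem{Chat} S.~Chatterjee, A simple invariance theorem, arXiv:math/0508213 (2005).
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, K.~Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, Ann. Statist. 41 (2013).
\bibitem{BK} E.~Bolthausen, N.~Kistler, On a nonhierarchical version of the generalized random energy model, Ann. Appl. Probab. 16 (2006).
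\bibitem{DS} K.~R. Davidson, S.~J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol.~I, 2001.
\bibitem{Geman} S.~Geman, A limit theorem for the norm of random matrices, Ann. Probab. 8 (1980).
\bibitem{XZG} P.~Xia, S.~Zhou, G.~B. Giannakis, Achieving the Welch bound with difference sets, IEEE Trans. Inform. Theory 51 (2005).
\bibitem{King} C.~King, Additivity for unital qubit channels, J. Math. Phys. 43 (2002).
\end{thebibliography}

\section*{Appendix}

The forms $Q_\rho$ of (\ref{eq:Q}) depend only on the pattern. We must bound them for all unit vectors, including those that do not factor over the dimensions. The first bound can be read as an instance of King's multiplicativity theorem for unital qubit channels \cite{King}, but it has a short direct proof.

\begin{alem}[all layers]\label{lem:A}
For all complex unit vectors $u,v$,
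\[
\sum_\rho Q_\rho(u,v)\le2^z(3/2)^h=q\,(3/4)^h2^{-s}.
\]
\end{alem}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Let $\Phi(u,v)$ be the vector of all the numbers $u^*1_Kv$, so that the sum is $\|\Phi(u,v)\|^2$. Let $\Phi'$ be the corresponding map for the first $r-1$ dimensions, and $C'$ the corresponding bound. Split $u=(u^+,u^-)$ and $v=(v^+,v^-)$ according to the last sign, and put $x_\pm=\|u^\pm\|$, $y_\pm=\|v^\pm\|$.

The layers with $\rho_r=1$ contribute the two vectors $\Phi'(u^+,v^+)$ and $\Phi'(u^-,v^-)$ if $a_r$ is free, and their sum if $a_r$ is pinned. The layers with $\rho_r=-1$ behave in the same way, with $\Phi'(u^-,v^+)$, $\Phi'(u^+,v^-)$ and $b_r$. If $n$ of the two frequencies $a_r,b_r$ are pinned, the triangle inequality gives
\[
\|\Phi(u,v)\|^2\le C'(1+2n\,x_+x_-y_+y_-)\le C'(1+n/2).\qedhere
\]
\end{proof}

To treat sums with layers omitted, let $\cM(S)$ be the maximum of $\sum_{\rho\in S}Q_\rho(u,v)$ over real unit vectors. We need three observations.
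\begin{itemize}
\item {\it Duality.} Let $-K$ be the class obtained from $K$ by negating $\sigma$ and $\tau$. For real $u,v$ we have $u^*1_{-K}v=\overline{u^*1_Kv}$. Hence
\begin{equation}\label{eq:dual}
\cM(S)=\max_y\Big\|\sum_Ky_K1_K\Big\|^2,
\end{equation}
where $K$ runs over the classes of the layers in $S$, $\sum_K|y_K|^2=1$ and $y_{-K}=\overline{y_K}$. Here we used that such a matrix preserves $\mR^q$, so that its norm is attained on real vectors.

\item {\it Exchange.} Reversing the sign $\sigma_j$ in the index of $u$ preserves real vectors. It exchanges the roles of $a_j$ and $b_j$ and relabels the layers by reversing $\rho_j$. So when exactly one of $a_j,b_j$ is pinned, we may assume that it is $a_j$.

\item {\it Reduction.} Let $Z$ be the set of the $z$ doubly pinned dimensions. For layers with a prescribed restriction $\rho_Z$, each matrix in (\ref{eq:dual}) is the tensor product of a fixed permutation matrix with a matrix of the same kind in the other dimensions. Since $\cM$ is subadditive,
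\begin{equation}\label{eq:reduce}
\cM(S)\le\sum_{\rho_Z}\cM'(S_{\rho_Z}).
\end{equation}
Here $\cM'$ refers to the pattern with $Z$ deleted, and $S_{\rho_Z}$ is the slice of $S$ at $\rho_Z$.
\end{itemize}

\begin{alem}[no fully free dimension]\label{lem:B}
If $s=0$, then
\[
\cM(\{\rho:F(\rho)\ne\emptyset\})\le2^z\big((3/2)^h-1\big)=q\big((3/4)^h-2^{-h}\big).
\]
\end{alem}

\begin{proof}
For $h=0$ the set of layers is empty. Otherwise, by reduction and exchange, assume that $z=0$, every $a_j$ is pinned and every $b_j$ is free. Then $F(\rho)=\{j:\rho_j=-1\}$, and the omitted layer is $\rho=\1$. In layer $\rho$ we have $\sigma=-\tau$ on $F(\rho)$, so the transpose of a class $K$ is $-K$. The matrices in (\ref{eq:dual}) are therefore Hermitian, and their norms are attained by quadratic forms. By Cauchy--Schwarz,
\[
\cM(\{\rho\ne\1\})\le\max_{\|x\|=1}\sum_{\rho\ne\1}Q_\rho(x,x),
\]
where $x$ is complex. Now $Q_\1(x,x)=\|x\|^4=1$, and Lemma \ref{lem:A} finishes the proof.
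\end{proof}

\begin{alem}[one layer omitted]\label{lem:C}
If $s=1$ and $h\in\{1,2\}$, then for every layer $\rho_0$,
\[
\cM(\{\rho\ne\rho_0\})\le2^z(3/2)^h-2^{-h-1}.
\]
\end{alem}

\begin{proof}
In (\ref{eq:reduce}), all slices but one are complete and are bounded by Lemma \ref{lem:A}. So we may assume $z=0$, and must prove the bound $5/4$ for $h=1$ and $17/8$ for $h=2$. By exchange, and after reordering the dimensions, assume that the pinned frequencies are $a_1,\dots,a_h$.

For real unit $u,v$ put $\omega_\rho=\sum_\tau|u_{\rho\tau}|^2|v_\tau|^2$. These numbers sum to one, and $\omega_{-\rho}=\omega_\rho$. Applying Cauchy--Schwarz to the inner sum of (\ref{eq:Q}) in two ways gives
\[
Q_\rho\le2^{r-|F(\rho)|}\omega_\rho,\qquad
Q_\rho\le\sum_{\rho':\ \rho'=\rho\text{ on }F(\rho)}\omega_{\rho'}.
\]

Let $h=1$. Put $\alpha=\omega_{++}$ and $\beta=\omega_{+-}$, so that $\alpha+\beta=\frac12$. Then
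\[
\begin{array}{ll}
Q_{++}\le\min(2\alpha,\frac12),&\quad Q_{--}\le\alpha,\\[2pt]
Q_{+-}\le\min(2\beta,\frac12),&\quad Q_{-+}\le\beta.
\end{array}
\]
By symmetry suppose that $\rho_0$ is in the first row. The remaining entry of that row is at most $2\alpha$, and the second row sums to at most $(\beta+\frac14)+\beta$. The total is at most $\frac54$.

Let $h=2$. Put $\alpha=\omega_{+++}$, $\beta=\omega_{++-}$, $\gamma=\omega_{+-+}$ and $\zeta=\omega_{+--}$, whose sum is $\frac12$. Then
\[
\begin{array}{ll}
Q_{+++}\le\min(4\alpha,\frac12),&\quad Q_{---}\le\alpha,\\[2pt]
Q_{++-}\le\min(4\beta,\frac12),&\quad Q_{--+}\le\beta,\\[2pt]
Q_{+-+}\le\min(2\gamma,\gamma+\beta),&\quad Q_{-+-}\le\min(2\gamma,\gamma+\alpha),\\[2pt]
Q_{+--}\le\min(2\zeta,\zeta+\alpha),&\quad Q_{-++}\le\min(2\zeta,\zeta+\beta).
\end{array}
\]
If $\rho_0$ is in the first row, use $\min(4\beta,\frac12)\le3\beta+\frac18$. The total is at most
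\[
4\alpha+\big(4\beta+\tfrac18\big)+4\gamma+4\zeta=\tfrac{17}8.
\]
If $\rho_0$ is in the third row, the total is at most
\[
\big(\tfrac12+\alpha\big)+\big(\tfrac12+\beta\big)+2\gamma+(2\zeta+\alpha+\beta)=2.
\]
The second and fourth rows are symmetric to these two cases.
\end{proof}

\end{document}
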